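\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\hH}{\widehat H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\ft}{\mathfrak t}

\title{Vanishing Step Sizes Do Not Suffice for Third-Order Langevin Annealing:
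A $C^4$ Counterexample in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how slowly the step size may decrease in discretized third-order Langevin
annealing. Wang and Zhu proved global convergence for polynomially decreasing
steps and dissipative $C^4$ potentials that satisfy a low-temperature logarithmic
Sobolev inequality. We show that, under these hypotheses, no fixed power of the
logarithm can replace the polynomial. Given the friction parameters, an integer
$q\geq1$ and a dimension $d\geq3\cdot10^7q$, we construct one admissible potential
with barrier at most $1/2$ and the following property. Take any logarithmic
cooling schedule with constant $E\geq1$, and any deterministic sequence of small
steps with $\eta_k\geq(\log\tau_k)^{-q}$ eventually, where $\tau_k$ is the elapsed
time. Then the midpoint and exact-force schemes both miss the minimum value by a
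fixed margin, with probability tending to one along a subsequence. On the same
potential the diffusion converges, and so do both schemes with suitable
polynomial steps. The conclusion extends to the overdamped Euler scheme, the
frozen-force kinetic scheme and, for non-increasing steps, the UBU splitting. The
potential is not a Morse function. It is built from nested helical channels in
which the discretization error produces a one-way drift.
\end{abstract}

\section{Introduction}
We are concerned with the global minimization problem
\begin{equation}\label{eq:problem}
 \min_{x\in\R^d}U(x)
\end{equation}
for a non-convex function $U$. Annealed Langevin diffusions solve
\eqref{eq:problem} under mild hypotheses. An algorithm runs a time discretization
instead, and its cost depends on how fast the step size has to decrease. This
paper proves a lower bound on the required decrease.

\paragraph{Simulated annealing and its discretization.}
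With temperature $\eps(t)\sim E/\log t$, overdamped Langevin dynamics finds the
global minimum when $E$ exceeds a barrier $D$ of the landscape \cite{CHS,HKS}. The
same is true of kinetic Langevin dynamics \cite{JM}. Write $\eta_k$ for the step
sizes of a scheme and $\tau_k=\eta_0+\dots+\eta_{k-1}$. The discrete convergence
theorems of \cite{GM,Pel,TWZ,HTW} use steps that decay at least like a power of
$\tau_k$. At a fixed temperature much less is needed. Under a stability condition,
the weighted time averages of the Euler scheme converge to the invariant law for
any decreasing steps with $\eta_k\to0$ and $\tau_k\to\infty$ \cite{LP}. One may
therefore hope that annealing needs only $\eta_k\to0$, or at worst a step equal to
some fixed power of the temperature.

\paragraph{Third-order Langevin dynamics.}
Wang and Zhu \cite{WZ} study annealing for the diffusion of Mou et al.\ \cite{Mou},
\begin{equation}\label{eq:model}
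 \dd X=V\dd t,\qquad \dd V=(-\nabla U(X)+\lambda Z)\dd t,\qquad
 \dd Z=(-\lambda V-\gamma Z)\dd t+\sqrt{2\gamma\eps(t)}\,\dd B .
\end{equation}
In place of the usual nondegeneracy conditions, they assume $C^4$ regularity and a
logarithmic Sobolev inequality (LSI) with barrier $D<E$. They prove that the
diffusion converges \cite[Theorem~3.4]{WZ}. They also prove that its midpoint and
exact-force discretizations converge for $\eta_k=c_\eta(\tau_k+t_0)^{-a}$, when
$c_\eta$ is small and $a>\vartheta/2$ with $\vartheta=D/E$ \cite[Theorem~4.1]{WZ}.
They compare four integrators through such sufficient conditions, and point out
that the comparison contains no lower bounds. Their later paper \cite{WZ2} treats
singular landscapes, again through sufficient step-size conditions.

\paragraph{Lower bounds and related constructions.}
Recent lower bounds for Langevin integrators, such as \cite{BR,CCLZ}, concern bias
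or mixing at a fixed temperature. We know of no earlier example of a fixed $C^4$
potential on which the annealed diffusion succeeds while a stable exact-gradient
scheme with vanishing steps fails. Our construction uses three known ideas. Kong
and Tao \cite{KT} showed that unresolved oscillations of an objective act as noise
on gradient descent. Landauer \cite{Lan} and B\"uttiker \cite{But} observed that
state-dependent noise can reorder wells and drive a current. Whitney \cite{Whi}
constructed a function that is nonconstant on a connected set of critical points,
and Mather \cite{Mat} used this phenomenon in Lagrangian dynamics. Our nested
channels are of Whitney's type.

\paragraph{Contribution.}
We prove the following.
\begin{enumerate}[label=(\roman*)]
\item Fix $\lambda,\gamma>0$, an integer $q\geq1$ and $d\geq3\cdot10^7q$.
Theorem~\ref{thm:main} gives $\delta>0$ and a potential that satisfies the
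hypotheses of \cite{WZ} with $\min U=0$ and $D\leq1/2$, such that
\[
 \limsup_{k\to\infty}\PP\bigl(U(X_k)>\delta\bigr)=1 .
\]
This holds for both schemes, every $E\geq1$, every initial law with a finite
second moment, and all sufficiently small deterministic steps with
$\eta_k\geq(\log\tau_k)^{-q}$ eventually. So the step must fall below a power of
the temperature whose exponent grows linearly with the dimension.
\item The same potential can be chosen to defeat the other integrators compared in
\cite{WZ}, with non-increasing steps in the case of UBU; see
Table~\ref{tab:comparison}.
\item The proof has two parts. Proposition~\ref{prop:coil} shows that ripples
invisible to the scheme push it in one direction along a long helical channel.
Proposition~\ref{prop:descent} adds up the effects of many such channels into a
barrier whose height does not tend to zero with the step size.
\end{enumerate}

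\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Method & Sufficient for $\eta_k\asymp\tau_k^{-a}$ & Small steps that fail on our potential\\
\midrule
Overdamped Euler & $a\geq1$ & $\eta_k\geq(\log\tau_k)^{-q}$\\
Kinetic, frozen force & $a\geq1/2$ & $\eta_k\geq(\log\tau_k)^{-q}$\\
Kinetic, UBU & $a>2\vartheta/3$ & $\eta_k\geq(\log\tau_k)^{-q}$, non-increasing\\
Third order, both schemes & $a>\vartheta/2$ & $\eta_k\geq(\log\tau_k)^{-q}$\\
\bottomrule
\end{tabular}
\caption{Sufficient conditions as recorded in \cite{WZ}, and the lower bound for
$d\geq3\cdot10^7q$ and $E\geq1$. The first two sufficient conditions
\cite{TWZ,HTW} come with their own landscape hypotheses, which we do not claim for
our potential.}
\label{tab:comparison}
\end{table}

\paragraph{Organization of the paper.}
Section~\ref{sec:model} puts the schemes in a common form, and
Section~\ref{sec:construction} builds the potential. The lower bound is stated and
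proved in Section~\ref{sec:discrete}. Section~\ref{sec:conclusion} lists what
remains open. Appendix~\ref{sec:appendix} treats the overdamped and kinetic schemes.

\section{Model Setup and Assumptions}\label{sec:model}

Put $\eps_k=\eps(\tau_k)$. Given $(X_k,V_k,Z_k)=(x,v,z)$, the midpoint and
exact-force schemes use, respectively, the forces
\[
 F_k=\nabla U(x+\tfrac12\eta_kv),\qquad F_k=\int_0^1\nabla U(x+t\eta_kv)\,\dd t .
\]
The next state is the value of $(X,V,Z)$ at time $\eta_k$ in the linear system
\begin{equation}\label{eq:stages}
\begin{aligned}
 \dd\widehat Z&=(-\lambda v-\gamma\widehat Z)\dd t+\sqrt{2\gamma\eps_k}\,\dd B,&
 \dd V&=(-F_k+\lambda\widehat Z)\dd t,\\
 \dd Z&=(-\lambda V-\gamma Z)\dd t+\sqrt{2\gamma\eps_k}\,\dd B,&
 \dd X&=V\dd t,
\end{aligned}
\end{equation}
started from $(X,V,Z,\widehat Z)=(x,v,z,z)$. These are the two schemes of
\cite[Section~4.1]{WZ}.

\begin{assumption}[Potential]\label{ass:potential}
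The function $U\in C^4(\R^d)$ has $\min U=0$ and bounded derivatives of orders
two to four, and $x\cdot\nabla U(x)\geq c_1|x|^2-C_1$ for some $c_1,C_1>0$. For
$0<\eps\leq1$, the law proportional to $e^{-U/\eps}$ satisfies an LSI with
constant at most $C_1e^{D/\eps}$.
\end{assumption}

When $D<E$, this implies every condition imposed on $U$ in
\cite[Assumptions~2.1, 2.3 and 2.4]{WZ}.

\begin{assumption}[Cooling, steps and initial law]\label{ass:steps}
The schedule is positive and non-increasing, and $\eps(t)\log t\to E\in[1,\infty)$.
The steps $\eta_k\in(0,1]$ are deterministic, $\tau_k\to\infty$, and
$\eta_k\geq(\log\tau_k)^{-q}$ for all large $k$. The initial law has a finite
second moment.
\end{assumption}

The proof uses only the following structure. A state is $y=(\xi,u)$, where
$\xi\in\R^d$ and $u$ consists of one or two blocks in $\R^d$. Scalar matrices act
blockwise.

\begin{definition}[Normal form]\label{def:normal}
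A scheme has \emph{normal form with constant $C_0$} if, for every potential, it is
described by a chain
\begin{equation}\label{eq:normal}
\begin{gathered}
 \xi_{k+1}=\xi_k-\mu_k\eta_kF_k+g_k,\qquad
 u_{k+1}=A_ku_k-\eta_k\mathbf b_kF_k+g_k',\\
 F_k=\int_0^1\nabla U(Y_k(t))\,\dd t,\qquad
 Y_k(t)=\xi_k+(\mathbf m_k+t\mathbf n_k)u_k,
\end{gathered}
\end{equation}
whose coefficients are deterministic, do not depend on $U$, and satisfy the
following.
\begin{enumerate}[label=(N\arabic*)]
\item $C_0^{-1}\leq\mu_k\leq C_0$, $\|A_k\|\leq1-\eta_k/C_0$, and
$|\mathbf b_k|,|\mathbf m_k|,|\mathbf n_k|\leq C_0$. Either all $\mathbf n_k$ vanish
(\emph{point force}), or $|\mathbf n_k|\geq\eta_k/C_0$ for all $k$
(\emph{averaged force}).
\item The noise $(g_k,g_k')$ is independent of the past and centered Gaussian. Its
covariance is $\Sigma_k\otimes I_d$, where
$C_0^{-1}\eps_k\eta_k^5I\preceq\Sigma_k\preceq C_0\eps_k\eta_kI$ and
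$\mathsf v_k:=(\Sigma_k)_{11}\geq\eps_k\eta_k/C_0$.
\item If the initial law has a finite second moment, then so does $y_0$, and the
output satisfies $\E|X_k-\xi_k|^2\leq C_0(\E|u_k|^2+\eps_k)$.
\end{enumerate}
\end{definition}

\begin{lemma}[Reduction to normal form]\label{lem:normal}
There are $\eta_*>0$ and $C_0$, depending only on $\lambda$ and $\gamma$, such that
both third-order schemes have normal form whenever $\sup_k\eta_k\leq\eta_*$ and
$\tau_k\to\infty$.
\end{lemma}
\begin{proof}
Let $u=(V,Z)$. Integrating \eqref{eq:stages} gives the conditional means
\[
 X_k+\eta_k\mathbf a_ku_k-\tfrac12\eta_k^2F_k,\qquad A_ku_k-\eta_k\mathbf b_kF_k
\]
of $X_{k+1}$ and $u_{k+1}$. Here $\mathbf a_k=(1,0)+O(\eta_k)$,
$\mathbf b_k=(1,0)^\top+O(\eta_k)$, and $A_k=I+\eta_k\mathsf J+O(\eta_k^2)$ with
$\mathsf J=\bigl(\begin{smallmatrix}0&\lambda\\-\lambda&-\gamma\end{smallmatrix}\bigr)$.
The scalar noise covariance is
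$\eps_k[2\gamma\eta_k\operatorname{diag}(0,0,1)+O(\eta_k^2)]$. Its least eigenvalue
is at least $c\eps_k\eta_k^5$ by \cite[Lemma~4.5]{WZ}. The eigenvalues of
$\mathsf J$ have negative real parts, so $\|A_k\|\leq1-c\eta_k$ in a suitable fixed
Euclidean norm on $\R^2$. We measure $u$ in that norm.

Define $\mathbf l_k=\sum_{i\geq k}\eta_i\mathbf a_iA_{i-1}\cdots A_k$, so that
$\mathbf l_k=\eta_k\mathbf a_k+\mathbf l_{k+1}A_k$. The constant row
$\mathbf l=(\gamma/\lambda^2,1/\lambda)$ satisfies $\mathbf l\mathsf J=-(1,0)$, and
so solves this recursion up to $O(\eta_k^2)$. Hence
$\mathbf l_k=\mathbf l+O(\eta_*)$. With $\xi_k=X_k+\mathbf l_ku_k$ we obtain
\eqref{eq:normal}, where
\[
 \mu_k=\tfrac12\eta_k+\mathbf l_{k+1}\mathbf b_k=\gamma/\lambda^2+O(\eta_*),\qquad
 \mathsf v_k=\eps_k\eta_k\bigl(2\gamma/\lambda^2+O(\eta_*)\bigr).
\]
The change of variables and its inverse are bounded. Also $\mathbf n_ku_k$ equals
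$0$ for the midpoint scheme and $\eta_kV_k$ for the exact-force scheme. This gives
(N1)--(N3).
\end{proof}

From now on $c,C>0$ depend only on $q$, $d$ and $C_0$. The construction has one
further parameter $r_0$, a negative integer power of $4$. It is taken small in
terms of these constants.

\section{Construction of the Potential}\label{sec:construction}

\subsection{Nested coils}

Let $\sigma$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\sigma'(t)$
proportional to $t^5(1-t)^5$ on $[0,1]$. Thus $\sigma\in C^5$ and
$\sigma(1/2)=1/2$. Put $\omega(t)=\sigma(2-|t|)$. The scales of generation
$n\geq0$ are
\begin{equation}\label{eq:scales}
\begin{gathered}
 R_n=r_n^{1/4},\quad h_n=r_n^8,\quad \bar\eps_n=h_n^{300},\quad
 \nu_n=\bar\eps_n^{\,12q},\quad \ell_n=\nu_n^{12},\quad r_{n+1}=\ell_n^2,\\
 M_n=h_n/h_{n+1}\in\mathbb N,\qquad
 L_n=10r_n(M_n+1)\in[\ell_n^{-15},\ell_n^{-16}].
\end{gathered}
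\end{equation}
A channel of generation $n$ will have radius about $r_n$, curvature about $1/R_n$,
wall height $2h_n$, length $L_n$, and ripples of wavelength about $\ell_n$. It will
act at temperature $\bar\eps_n$. We have $r_{n+1}=r_n^b$ with $b=691200q$. Set
$m=16b+2$, so that $2m+1\leq d$. We drop the index $n$ when it is fixed.

Identify $\mathbb C^m$ with a subspace of $e_1^\perp$, and let $N=r^{-1/2}$, an
integer. The \emph{closed helix} is
\[
 \bar\Gamma(s)=R\bigl(e^{\mathrm i\varpi s},e^{\mathrm i\varpi s/N},\dots,
 e^{\mathrm i\varpi s/N^{m-1}}\bigr),
\]
where $\varpi\in[1/(2R),1/R]$ is chosen to give unit speed. It satisfies
$|\bar\Gamma''|\asymp1/R$. Its period is at least $RN^{m-1}\geq4L$. The \emph{coil}
is the unit-speed curve
\[
 \Gamma(s)=\bar\Gamma\Bigl(\int_0^s\cos\varphi\Bigr)+e_1\int_0^s\sin\varphi,\qquad
 \varphi(s)=\frac\pi2\,\sigma\Bigl(\frac{\operatorname{dist}(s,[-3,L+3])}{R}\Bigr).
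\]
It agrees with $\bar\Gamma$ on $[-3,L+3]$. It has two straight ends parallel to
$e_1$, and the rest of it lies within $CR$ of the origin. For either curve,
$\rho(x)$ is the distance to the curve and $s(x)$ is the parameter of the nearest
point.

\begin{lemma}[Tubular coordinates]\label{lem:tube}
For either curve the nearest point is unique on the tube $\{\rho<5r\}$. There $s$
and $\rho^2$ are $C^5$, and they are smooth along the helical part. They satisfy
$\nabla s\perp\nabla\rho^2$, $|\nabla^is|\leq CR^{1-i}$ and
$|\nabla^i\rho^2|\leq Cr^{2-i}$ for $i\geq1$, and
\begin{equation}\label{eq:tube}
\begin{gathered}
 \nabla s=\Gamma'+O(r/R),\qquad
 \nabla^2\rho^2=2(I-\Gamma'\otimes\Gamma')+O(r/R),\\
 \nabla^2s=\Gamma'\otimes\Gamma''+\Gamma''\otimes\Gamma'+O(r/R^2).
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Let $t>0$ be at most half the period, and take the first complex coordinate whose
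angle advances by at most $\pi$ in time $t$. Either it is the first coordinate, or
its angle advances by at least $\pi/N$. Hence
$|\bar\Gamma(s+t)-\bar\Gamma(s)|\geq c\min\{t,R/N\}$. The same bound holds for
$\Gamma$, since $\cos\varphi$ and $\sin\varphi$ are nonnegative with sum at least
one. As $R/N\gg r$, the parameters of two nearest points differ by at most $Cr$. On
such an interval $|x-\Gamma(s)|^2$ is strictly convex, which gives uniqueness. With
$w=x-\Gamma(s)$, differentiating $w\cdot\Gamma'=0$ yields
$\nabla s=\Gamma'/(1-w\cdot\Gamma'')$, and $\nabla\rho^2=2w$. The estimates follow
from these identities and $|\Gamma^{(i)}|\leq CR^{1-i}$.
\end{proof}

Each coil carries a \emph{wall} and \emph{ripples}:
\[
 \Theta_\Gamma=(1-\ell^3)\,\sigma\Bigl(\frac\rho r-2\Bigr)
   +\ell^3\sigma\Bigl(\frac{\rho-r}{2r}\Bigr),\qquad
 W_\Gamma=\ell^5\sum_{i\in\Z,\ -1\leq ir\leq L+1}\zeta_i(x)
   \sin\frac{\mathbf k_i\cdot x}{\ell}.
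\]
Here $\mathbf k_i=\Gamma'(ir)-R\Gamma''(ir)$ and $\zeta_i=\zeta(\rho/r,s/r-i)$. The
cutoff $\zeta\in C_c^\infty((1.1,1.9)\times(0,1))$ equals one on
$[1.2,1.8]\times[\iota,1-\iota]$. The constant $\iota>0$ depends only on $d$ and is
fixed in the proof of Proposition~\ref{prop:coil}. The second term of
$\Theta_\Gamma$ is a gentle slope, which keeps the ripples from creating critical
points. We call $\{\Theta_\Gamma=0\}$ the \emph{core} of $\Gamma$.

The \emph{root} is the coil of generation $0$, and for it we set
$\omega_\Gamma=\Omega_\Gamma=\omega(x_1)$. Each coil $\Gamma$ of generation $n$ has
$M_n$ \emph{children} $\Gamma_1,\dots,\Gamma_{M_n}$. The child $\Gamma_i$, with its
wall and ripples, is the image of the coil of generation $n+1$ under a rigid motion
that sends $0$ to $\Gamma(10ir_n)$ and the direction $e_1$ to $\Gamma'(10ir_n)$. On
the tube of $\Gamma$ define
\[
 \omega_{\Gamma_i}=\omega(s_\Gamma/r_n-10i),\qquad
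 \Omega_{\Gamma_i}=(1-\Theta_\Gamma)\,\omega_{\Gamma_i},
\]
and extend $\Omega_{\Gamma_i}$ by zero. We call $\{\Omega_{\Gamma_i}>0\}$ the
\emph{slab} of $\Gamma_i$. Since $R_{n+1}+r_n^2/R_n\ll r_n$, the following hold.
\begin{enumerate}[label=(G\arabic*)]
\item Inside its slab, the tube of a child lies in $\{\rho_\Gamma<r_n/2\}$.
\item Apart from its straight ends, the tube of any coil lies where the function
$\Omega$ of that coil equals one. Slabs of the same generation are disjoint.
\item Wherever $\nabla\omega_{\Gamma_i}$ and $\nabla\Theta_{\Gamma_i}$ are both
nonzero, the cosine of their angle is $O(r_n/R_n)$. For the root they are
orthogonal.
\end{enumerate}

Let $B(x)=h_0\sum_ix_i^2\sigma(|x_i|-10)$, which vanishes exactly on the cube
$[-10,10]^d$. Let $\chi$ be smooth, supported in the unit ball, valued in $[0,1]$,
and equal to one only at the origin. With $x_\star=6e_1$, define
\begin{equation}\label{eq:potential}
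 U^\circ=B+\sum_{n\geq0}\ \sum_{\Gamma\text{ of generation }n}
 \bigl(2h_n\Omega_\Gamma\Theta_\Gamma+W_\Gamma\bigr),\qquad
 U=U^\circ+h_0^2\bigl(1-\chi(\cdot-x_\star)\bigr).
\end{equation}
Thus each slab blocks the core of the parent, and the child tunnels through it. The
last term places a shallow global well beyond the root slab.

\begin{lemma}[Admissibility]\label{lem:admissible}
The function $U$ satisfies Assumption~\ref{ass:potential} with $D\leq1/2$. The
Hessians of $U$ and $U^\circ$ are bounded by $Cr_0^6$. The only global minimizer of
$U$ is $x_\star$, and $U(x)<h_0^2$ implies $|x-x_\star|<1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tube} and (G2), the derivatives of order $i\leq4$ of the sum over
generation $n$ are at most $Ch_nr_n^{-i}+C\ell_n^{5-i}\leq Cr_n^{8-i}$. So the
series converges in $C^4$, and $|\nabla^i(U-h_0|x|^2)|\leq Cr_0^{8-i}$ for
$0\leq i\leq4$. The same holds for $U^\circ$. This gives the derivative bounds and
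dissipativity. On the support of $W_\Gamma$ we have
$2h\Omega_\Gamma\Theta_\Gamma\geq ch\ell^3\geq|W_\Gamma|$. Hence $U^\circ\geq0$,
and $U^\circ$ vanishes near $x_\star$, which proves the last assertions.

Adding a bounded function $f$ to a log-density multiplies its LSI constant by at
most $e^{\operatorname{osc}f}$ \cite{HS}. Comparing with the Gaussian density
$e^{-h_0|x|^2/\eps}$ gives an LSI constant at most $(\eps/h_0)e^{Ch_0/\eps}$. So we
may take $D=Ch_0\leq1/2$.
\end{proof}

\subsection{A tilted potential}

Fix a large generation $j$. From here on $r,R,h,\nu,\ell,L$ are its scales, and
$\eps=\bar\eps_j$. Let $U_j$ be $B$ plus the terms $2h_n\Omega_\Gamma\Theta_\Gamma$
with $n\leq j$, with one change. Throughout this subsection, in generation $j$ we
replace $\Theta_\Gamma$ by $\sigma(\rho/r-2)$.

We now tilt $U_j$ so that it climbs by $h$ along each coil of generation $j$. On the
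tube of such a coil put $\psi_\Gamma=h\sigma(s/L)$. On the tube of a coil of
generation $n<j$ put
\[
 \psi_\Gamma=\sum_{i=1}^{M_n}\Bigl[(1-\omega_{\Gamma_i})h_{n+1}
 \one_{\{s_\Gamma>10ir_n\}}
 +\omega_{\Gamma_i}(1-\Theta_{\Gamma_i})\psi_{\Gamma_i}\Bigr].
\]
By induction, $\psi_\Gamma$ is $C^2$, takes values in $[0,h_n]$, vanishes for
$s\leq0$, and equals $h_n$ for $s\geq L_n$. With $\Gamma$ the root, set
\[
 \Phi=U_j+(1-\omega_\Gamma)h_0\one_{\{x_1>0\}}
       +\omega_\Gamma(1-\Theta_\Gamma)\psi_\Gamma .
\]
Then $\Phi\geq0$, and $\Phi\geq h_0$ on $\{x_1\geq2\}$. The \emph{floor} is
$\{U_j=0\}$. The \emph{plateau} of a coil of generation at most $j$ is
$\{\Omega_\Gamma=\Theta_\Gamma=1,\ B=0\}$. A \emph{ramp} is the part
$0\leq s\leq L$ of a core of generation $j$.

\begin{lemma}[Geometry of the tilt]\label{lem:tilt}
The following hold for large $j$.
\begin{enumerate}[label=(\alph*)]
\item Both $V=U_j$ and $V=\Phi$ satisfy
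\begin{equation}\label{eq:compatible}
 \|\nabla^2V\|\leq Cr_0^6,\qquad
 \nabla V\cdot\nabla U^\circ\geq\tfrac14|\nabla U^\circ|^2-\eps,\qquad
 |\nabla V|^2\leq C|\nabla U^\circ|^2+\eps .
\end{equation}
Moreover $|\nabla U^\circ-\nabla U_j|\leq\frac1{100}|\nabla U_j|+\eps$.
\item If $|\nabla U^\circ(x)|\leq C\sqrt\eps$, then $x$ is within $h^{13}$ of the
floor or of a plateau.
\item The coils of generation $j$ can be numbered $0,1,\dots$ so that, on the part
$\{\Omega_\Gamma=1\}$ of the tube of coil $i$,
\begin{equation}\label{eq:ramp}
 \Phi=ih+2h\Theta_\Gamma+(1-\Theta_\Gamma)h\sigma(s/L).
\end{equation}
At a floor point outside the ramps, $\Phi=ih$ for some integer $i\geq0$. If
$i\geq1$, a floor path of length at most $1/h$ joins that point to the point
$\Gamma(L)$ of coil $i-1$.
\item On a plateau $\Phi$ equals a constant $p\in h\Z$. From each of its points
there is a path of length at most $C$ on which $|\nabla U_j|\leq Cr_0^3h^4$, and
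which ends where $\Phi\leq p-h^8/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Below, $a$ and $a'$ are local constants. The factor $\varkappa$ is $1$ on the first
half of a slab and $1/2$ on the second. Given a point, consider the coil of largest
generation $\leq j$ whose slab contains it, if there is one. By (G1) and (G2), a
point outside the floor and the plateaus is of one of three types.

\emph{Type I: $B>0$.} Then $U_j=B+2h_0\omega(x_1)$ and
$\Phi=a+B+2\varkappa h_0\omega(x_1)$.

\emph{Type II: $\Omega_\Gamma=1$ and $0<\Theta_\Gamma<1$ for a coil of generation
$n$.} If $n<j$, let $\omega'$ be the function $\omega_{\Gamma_i}$ of the nearest
child. Then, with $0\leq a'\leq h_n$,
\[
 U_j=2h_n\Theta_\Gamma+2h_{n+1}(1-\Theta_\Gamma)\omega',\qquad
 \Phi=a+2h_n\Theta_\Gamma+(1-\Theta_\Gamma)(a'+2\varkappa h_{n+1}\omega').
\]
If $n=j$, then $U_j=2h\Theta_\Gamma$ and $\Phi$ has the form \eqref{eq:ramp}.

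\emph{Type III: $0<\omega_\Gamma<1$ for a coil of generation $n$, in the core of its
parent (in the cube, for the root).} Only the straight ends of $\Gamma$ enter this
region. Hence $U_j=2h_n\omega_\Gamma\Theta_\Gamma$ and $\Phi=a+\varkappa U_j$.

(a) These formulas give the Hessian bounds. In Types I and II, $\nabla U_j$ is a sum
of two orthogonal vectors, and $\nabla\Phi$ is obtained by multiplying each of them
by a number in $[1/3,2]$. In generation $j$ there is an extra term, orthogonal to
$\nabla U_j$, of size at most $Ch/L\leq\eps$. Therefore, everywhere,
\[
 \nabla\Phi\cdot\nabla U_j\geq\tfrac13|\nabla U_j|^2,\qquad
 |\nabla\Phi|\leq2|\nabla U_j|+\eps .
\]
A ripple of generation $n<j$ has gradient at most $C\ell_n^4$, and on its support
$|\nabla U_j|\geq ch_n\ell_n^3$. The remaining terms of $U^\circ-U_j$ have total
gradient at most $C\ell^3$. This proves the last inequality of (a), and
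\eqref{eq:compatible} follows.

(b) By (a), $|\nabla U_j(x)|\leq\theta^{11}h$ with $\theta=Ch^{149/11}\ll h^{13}$.
Measure distances in the natural unit of each profile, and cap them at one. Since
$h_n\ell_n^3\geq h$ for $n<j$, we have $|\nabla\omega_\Gamma|\geq ct^5$ and
$h_n|\nabla\Theta_\Gamma|\geq cht^5$. Here $t$ is the distance to the set where the
profile in question equals $0$ or $1$. Likewise $\omega_\Gamma\geq ct^6$ and
$h_n\Theta_\Gamma\geq cht^6$, where $t$ is now the distance to its zero set.

In Type II, it follows that $x$ is within $C\theta$ of an edge of the wall. The
outer edge belongs to a plateau. Near the inner edge $1-\Theta_\Gamma\geq1/2$, so
for $n<j$ the point is also within $C\theta$ of $\{\omega'\in\{0,1\}\}$. It is then
close to the floor or to the plateau of a child. Type I is the same, with $B$ in
place of the wall. In Type III, (G3) gives
\[
 h_n\Theta_\Gamma|\nabla\omega_\Gamma|+\omega_\Gamma h_n|\nabla\Theta_\Gamma|
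 \leq C\theta^{11}h .
\]
If $x$ is within $\theta$ of the zero set of either profile, it is close to the
floor. Otherwise $|\nabla\omega_\Gamma|\leq C\theta^5$ and
$h_n|\nabla\Theta_\Gamma|\leq Ch\theta^5$. By (G3), $x$ is then within $C\theta$ of
a point where both profiles equal $0$ or $1$.

(c) The slabs of the children cut the core of a coil of generation $n<j$ into
$M_n+1$ pieces. On these $\psi_\Gamma$ equals $0,h_{n+1},\dots,h_n$ in turn. The
core of each child joins the two pieces next to its slab. In the same way the root
slab cuts the cube in two. The floor consists of these pieces and the cores of
generation $j$. Numbering those cores lexicographically gives the stated values.

To find the path, move towards decreasing $s$. Leave coils through their initial
ends until a slab lies ahead. Then enter coils through their final ends, down to
generation $j$. This crosses at most $2(j+2)$ pieces, each of length at most $C$,
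and $C(j+2)\leq1/h$.

(d) The value on the plateau of a coil $\Gamma$ of generation $n$ is a sum of
multiples of $h_0,\dots,h_n$, so it lies in $h\Z$. Let $f$ be
$2h_n(1-\omega_\Gamma\Theta_\Gamma)$ minus the terms of $U_j$ that belong to
descendants of $\Gamma$. On the tube of the parent (on $\R^d$, for the root),
\[
 f\geq\tfrac32h_n(1-\omega_\Gamma\Theta_\Gamma)\geq0,\qquad
 \|\nabla^2f\|\leq Cr_0^6 .
\]
Within the slab and the core of the parent (the cube, for the root), we have
$U_j=2h_n-f$ and
\[
 \Phi\leq p-f+h_n(1-\omega_\Gamma\Theta_\Gamma)\leq p-f/3 .
\]
Follow a path of length at most $C$ in this set towards $\{\omega_\Gamma=0\}$, and
stop when $f$ first equals $h^8$. Since $f\geq0$, Taylor's formula at distance
$h^4/r_0^3$ gives $|\nabla f|\leq Cr_0^3h^4$ along the path.
\end{proof}

\section{Discrete-Time Annealing}\label{sec:discrete}

\subsection{Non-convergence result}

\begin{theorem}[Failure for polylogarithmic steps]\label{thm:main}
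Let $q\geq1$ be an integer, $d\geq3\cdot10^7q$ and $C_0\geq1$. For $r_0$ small
enough, the potential \eqref{eq:potential} satisfies Assumption~\ref{ass:potential}
with $D\leq1/2$ and has the following property, with $\delta=h_0^2/2$. Under
Assumption~\ref{ass:steps}, every scheme in normal form with constant $C_0$
satisfies
\begin{equation}\label{eq:main}
 \liminf_{T\to\infty}\frac1T\sum_{k:\,T\leq\tau_k<2T}
 \eta_k\,\PP\bigl(U(X_k)\leq\delta\bigr)=0,
\end{equation}
and hence $\limsup_k\PP(U(X_k)>\delta)=1$. With $C_0$ and $\eta_*$ from
Lemma~\ref{lem:normal}, this applies to the midpoint and exact-force schemes
whenever $\sup_k\eta_k\leq\eta_*$.
\end{theorem}

The proof occupies the rest of this section and ends in Section~\ref{sec:proof}.
We first note what the theorem says about cost.

\begin{corollary}[Iterations per unit time]\label{cor:cost}
Run either third-order scheme on this potential, with cooling and initial law as in
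Assumption~\ref{ass:steps}, and with deterministic non-increasing steps
$\eta_k\leq\eta_*$ such that $\tau_k\to\infty$. If $U(X_k)\to0$ in probability, then
\[
 \limsup_{T\to\infty}\frac{\#\{k:\tau_k<T\}}{T(\log T)^q}\geq\frac12 .
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, $\eta_k<(\log\tau_k)^{-q}$ for infinitely many $k$. For
each such $k$, the interval $[\tau_k,2\tau_k)$ contains at least
$\tau_k(\log\tau_k)^q$ grid points.
\end{proof}

\begin{remark}[Scope]
Take $\eps(t)=E/\log(t+t_0)$ with $E\geq1$ and $t_0>1$, and a Gaussian initial law.
Theorems~3.4 and~4.1 of \cite{WZ} then apply to $U$. The diffusion converges, and so
do both schemes with steps $c_\eta(\tau_k+t_0)^{-a}$ for $a>1/4$ and small $c_\eta$.
The failure is therefore caused by the step sizes alone. It is proved only along a
sequence of time windows. We have not tried to optimize the constant $3\cdot10^7$.
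\end{remark}

Until the last step of Section~\ref{sec:proof}, $j$ is large and the chain
\eqref{eq:normal} satisfies, for all $k$,
\begin{equation}\label{eq:window}
 \eps/2\leq\eps_k\leq2\eps,\qquad\eps^{q+1}\leq\eta_k\leq1 .
\end{equation}
In particular $\Sigma_k\succeq\nu I$ and $\eps\eta_k\geq\nu$. All estimates are
uniform in the starting index. A \emph{duration} is a sum of step sizes, and a
duration of at most $1/\eps$ contains at most $1/\nu$ steps. A quantity is
\emph{negligible} if it is smaller than every power of $r$ as $j\to\infty$. Recall
that $h,\eps,\nu,\ell$ are fixed powers of $r$. Unless stated otherwise, the chain is
driven by $U^\circ$.

\subsection{Lyapunov and steering estimates}

Write $\cI(y)=|\nabla U^\circ(\xi)|^2+|u|^2$. The first lemma shows that both $U_j$
and $\Phi$ tend to decrease wherever $\cI$ is not small.

\begin{lemma}[Exponential drift]\label{lem:lyapunov}
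There are $\kappa,\alpha\in(0,1)$, independent of $r_0$ and $j$, such that both
\[
 H(y)=U_j(\xi)+\kappa|u|^2\qquad\text{and}\qquad\hH(y)=\Phi(\xi)+\kappa|u|^2
\]
satisfy, in the role of $\mathcal V$,
\begin{equation}\label{eq:lyapunov}
 \E\bigl[e^{\alpha(\mathcal V(y_{k+1})-\mathcal V(y_k))/\eps}\bigm|y_k\bigr]
 \leq\exp\bigl(\eta_k(C-c\,\cI(y_k)/\eps)\bigr).
\end{equation}
For the chain driven by $U$, the same inequality holds for
$\mathcal V=U(\xi)+\kappa|u|^2$, with $\cI$ defined from $U$, with $\eps_k$ in place
of $\eps$, and without \eqref{eq:window}.
\end{lemma}
\begin{proof}
Write $\mathcal V=V(\xi)+\kappa|u|^2$. We use only \eqref{eq:compatible}, whose
analogue for $V=U$ is trivial. Let $\bar y=(\bar\xi,\bar u)$ be the conditional mean
of the next state. Since $F=\nabla U^\circ(\xi)+O(r_0^6|u|)$,
\[
 V(\bar\xi)-V(\xi)\leq\eta\bigl(-c|\nabla U^\circ(\xi)|^2+Cr_0^6\cI+C\eps\bigr),\qquad
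 |\bar u|^2-|u|^2\leq\eta\bigl(-c|u|^2+C|F|^2\bigr).
\]
Choosing first $\kappa$ and then $r_0$ small gives
$\mathcal V(\bar y)-\mathcal V(y)\leq\eta(C\eps-c\cI)$. For the noise $G$ we have
$\mathcal V(\bar y+G)\leq\mathcal V(\bar y)+P\cdot G+|G|^2$, where
$|P|^2\leq C(\cI+\eps)$. For small $\alpha$, (N2) gives
\[
 \E e^{\alpha(P\cdot G+|G|^2)/\eps}\leq\exp\bigl(C\eta+C\alpha^2\eta|P|^2/\eps\bigr).
\]
Decreasing $\alpha$ proves \eqref{eq:lyapunov}.
\end{proof}

Call $y$ \emph{calm} if $\cI(y)\leq C_2\eps$. Here $C_2$ is chosen so that the right
side of \eqref{eq:lyapunov} is at most $e^{-\eta_k}$ at every other state.
Lemma~\ref{lem:tilt}(b) applies to calm states. Let $k_1$ be the first calm time
after $k_0$. The maximal inequality for supermartingales gives, for
$\mathcal V\in\{H,\hH\}$ and $a>0$,
\begin{equation}\label{eq:rise}
 \PP\Bigl(\sup_{k_0\leq k\leq k_1}\mathcal V(y_k)\geq\mathcal V(y_{k_0})+a
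 \Bigm|y_{k_0}\Bigr)\leq Ce^{-\alpha a/\eps}.
\end{equation}
The next lemma bounds from below the probability of crossing a nearly flat region.

\begin{lemma}[Steering]\label{lem:steer}
Let the chain be driven by $U^\circ$ or by $U$, and let $l\geq1$ and
$\sqrt\eps\leq w\leq1$. Suppose that $|u_0|\leq w$, and that $\xi_0$ is joined to
$x$ by a path of length at most $l$ on which the gradient of the potential is at
most $w$. Then at the first grid time after duration $l/w$, we have
$|\xi-x|\leq C\sqrt\eps$ and $|u|\leq Cw$ with probability at least $e^{-Clw/\eps}$.
\end{lemma}
\begin{proof}
Let $p_k$ move along the path at speed $w$ and stop at $x$. Put $e_k=\xi_k-p_k$, and
define $a_k$ by $\eta_ka_k=\mu_k\eta_kF_k+p_{k+1}-p_k-\eta_ke_k$. Change the law by
giving the noise a mean that is proportional to the first column of $\Sigma_k$ and
has first block $\eta_ka_k$. By (N2), the other blocks of this mean are
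$O(\eta_k|a_k|)$. The relative entropy of the step is
$\eta_k^2|a_k|^2/(2\mathsf v_k)$.

Under the new law $e_{k+1}$ is $(1-\eta_k)e_k$ plus centered noise, so
$\E|e_k|^2\leq C\eps$. Also $|F_k|+|a_k|\leq C(w+|e_k|+r_0^6|u_k|)$. Hence
\[
 \E|u_{k+1}|^2\leq(1-c\eta_k)\E|u_k|^2+C\eta_kw^2,
\]
and so $\E|u_k|^2\leq Cw^2$. The event therefore has new probability at least $1/2$,
and the total relative entropy is $\mathsf K\leq Clw/\eps$. By the data-processing
inequality, its original probability is at least $\frac14e^{-2\mathsf K}$.
\end{proof}

\subsection{Transport along a coil}

Consider one coil of generation $j$. The recursion \eqref{eq:normal} commutes with
rigid motions, so we may put the coil in its standard position. The drift caused by
the ripples is far smaller than the ordinary discretization error. We therefore
first remove that error exactly, using the mirror symmetry of the closed helix.

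For the closed helix, let $\mathcal M=\{\rho(\xi)\leq3r,\ |u|\leq4r^3\}$. Let
$F^{\rm w}$ be the force in \eqref{eq:normal} generated by the wall $2h\Theta$
alone, including its gentle slope. On $\mathcal M$ the segment $Y([0,1])$ lies
within $Cr^3$ of $\xi$. So $F^{\rm w}=0$ if $\rho(\xi)\leq0.9r$, and otherwise
\begin{equation}\label{eq:wallforce}
 F^{\rm w}=|F^{\rm w}|\bigl(\nabla\rho(\xi)+O(r^2)\bigr),\qquad
 |F^{\rm w}|\leq Cr^7,\qquad |F^{\rm w}|\leq\ell^3\ \text{ if }\rho(\xi)\leq1.99r.
\end{equation}
For $y\in\mathcal M$ and $f\in\R^d$, let $y'(f)=(\xi'(f),u'(f))$ be the result of
step $k$ with force $F^{\rm w}+f$. Let $\Pi$ fix $\mathcal M$ and send any other
state $(\xi,u)$ to $(x,0)$, where $x$ is the point of the helix nearest to $\xi$.
This point is unique for almost every $\xi$. The \emph{model chain} moves from $y$
to $\Pi y'(0)$. Its displacement in that step is $\Delta(\xi,\xi'(0))$, where
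\[
 \Delta(\xi,\xi')=\bigl(s(\xi')-s(\xi)\bigr)\chi_1(|\xi'-\xi|/r).
\]
Here $s$ is taken in a local branch, and $\chi_1$ is a smooth cutoff equal to one on
$[0,1/10]$ and to zero beyond $1/5$.

We use the following form of Taylor's formula. If $|\nabla^i\Lambda|\leq Cr^{2-i}$
for $i\leq3$, and the force satisfies $|F|\leq Cr^7$, then
\begin{equation}\label{eq:taylor}
 \E\Lambda(\xi')-\Lambda(\xi)=-\mu_k\eta_k\nabla\Lambda\cdot F
 +\tfrac12\mathsf v_k\operatorname{tr}\nabla^2\Lambda
 +O\bigl(\eta_k|F|^2+\eta_k\eps^{3/2}/r\bigr).
\end{equation}
For $\Lambda=r^2\Upsilon(\rho/r)$ with $\Upsilon$ smooth and even, \eqref{eq:tube}
gives $\operatorname{tr}\nabla^2\Lambda=\mathsf L\Upsilon(\rho/r)+O(r/R)$, where
$\mathsf L\Upsilon(t)=\Upsilon''(t)+(d-2)\Upsilon'(t)/t$.

\begin{lemma}[An exact corrector]\label{lem:corrector}
There are functions $\phi_k$ on $\mathcal M$, with $|\phi_k|\leq Cr^{5/2}$, such that
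\[
 \cR_k(y,f):=\E\bigl[\Delta(\xi,\xi'(f))+\phi_{k+1}(\Pi y'(f))\bigr]
\]
satisfies $\cR_k(y,0)=\phi_k(y)$. If $\rho(\xi)\leq1.95r$ and $|u|\leq2r^3$, then
\begin{equation}\label{eq:hessian}
 \nabla_f^2\cR_k(y,0)=\mu_k^2\eta_k^2\bigl(\nabla^2s(\xi)+O(r^{1/4})\bigr).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the free chain.}
Run \eqref{eq:normal} with zero force from $(\xi,u)\in\mathcal M$, for a duration
$t\in[\eps^{-1/2},\eps^{-1}]$. The final state is Gaussian with mean
$(\xi,O(e^{-ct}))$. Its scalar covariance satisfies
\begin{equation}\label{eq:freecov}
 \bar\Sigma\succeq c\operatorname{diag}(\eps t,\nu I).
\end{equation}
Indeed, the first half of the steps contributes variance at least $c\eps t$ to
$\xi$ and only $O(e^{-ct})$ to $u$, while the last step contributes at least
$\nu I$. During the run, $\xi$ is a Gaussian martingale of variance at most
$C\eps t$. Except with negligible probability, $|u|$ never exceeds its initial value
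by $r^3$.

Let $t_*=r^2/\eps$ and $\mathcal A=\{\rho(\xi)\leq\theta r,\ |u|\leq r^3\}$, for a
small constant $\theta$. For $y\in\mathcal A$ put $y^*=(\bar\Gamma(s(\xi)),0)$. Over
a duration $\theta t_*$, the model chains from $y$ and $y^*$ agree with the free
chains except with probability $C\theta$, by Doob's inequality. By
\eqref{eq:freecov} and Pinsker's inequality, the two final free laws are within
$C\sqrt\theta$ in total variation. Fix $\theta$ so that the two final model laws are
within $1/4$.

\smallskip\noindent\emph{Step 2: return to the center.}
Let $\Upsilon_1$ be smooth, even, and nondecreasing on $[0,\infty)$. Take it equal to
$-e^{-At^2}$ on $[0,3]$, with $A=d/\theta^2$, and constant on $[4,\infty)$. On
$[\theta,3]$,
\[
 \mathsf L\Upsilon_1=\bigl(2A(d-1)-4A^2t^2\bigr)e^{-At^2}\leq-c .
\]
Put $\Lambda_1=r^2\Upsilon_1(\rho/r)+\kappa_1|u|^2$, with a small constant
$\kappa_1$. The map $\Pi$ does not increase $\Lambda_1$. The mean increment of
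$|u|^2$ is at most $\eta_k(-c|u|^2+C|F^{\rm w}|^2+C\eps)$. By \eqref{eq:wallforce}
and \eqref{eq:taylor}, the mean increment of $\Lambda_1$ along the model chain is at
most
\[
 \eta_k\bigl(-cr|F^{\rm w}|-c\eps+C\eps\one_{\mathcal A}\bigr).
\]
The oscillation of $\Lambda_1$ on $\mathcal M$ is at most $2r^2$. So from any state
the chain reaches $\mathcal A$ within duration $Ct_*$ with probability at least
$1/2$. Also, over any duration $O(t_*)$,
\begin{equation}\label{eq:occupation}
 \E\sum_k\eta_k|F^{\rm w}_k|\leq Cr .
\end{equation}

\smallskip\noindent\emph{Step 3: cancellation by symmetry.}
The helix is preserved by the rotations $\bar\Gamma(s)\mapsto\bar\Gamma(s+t)$, and by
complex conjugation, which sends $\bar\Gamma(s)$ to $\bar\Gamma(-s)$. These maps act
on all blocks of a state and commute with the model chain. Call a function on
$\mathcal M$ \emph{odd} if it is invariant under the rotations and changes sign
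under conjugation. The transition operators preserve odd functions, and odd
functions vanish at every $y^*$.

Let $f_0$ be odd and bounded. By Step~1, its expectation after any duration of at
least $\theta t_*$, starting in $\mathcal A$, has modulus at most
$\frac12\|f_0\|_\infty$. By Step~2 and the strong Markov property, there is $C_3$
such that every transition operator of duration at least $C_3t_*$ has norm at most
$3/4$ on bounded odd functions.

Apply \eqref{eq:taylor} to $r\Delta(\xi,\cdot)$. We have
$\operatorname{tr}\nabla^2s=O(r/R^2)$ and
$|\nabla s\cdot F^{\rm w}|\leq Cr^2|F^{\rm w}|$. Hence
\[
 |\E\Delta(\xi,\xi'(0))|\leq C\eta_k\bigl(\eps r/R^2+r^2|F^{\rm w}|\bigr).
\]
By \eqref{eq:occupation}, the expected displacement over a duration $O(t_*)$ is at
most $Cr^3/R^2=Cr^{5/2}$. It is an odd function of the initial state. Let
$\phi_k(y)$ be the sum of the expected displacements in all steps from $k$ on,
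starting from $y$. Grouped into blocks of duration about $C_3t_*$, this series
converges geometrically. This gives the bound on $\phi_k$, and conditioning on the
first step gives $\cR_k(y,0)=\phi_k(y)$.

\smallskip\noindent\emph{Step 4: the second derivative.}
Let $k'$ be the first index at which the duration since $k+1$ reaches
$t=r^{9/4}/\eps$. Suppose that $|\xi'-\xi|\leq r^2$ and $|u'|\leq3r^3$, which holds
for $y'(0)$ except with negligible probability. Outside another negligible event,
the free chain from $y'$ stays within $r/100$ of $\xi$ and keeps $|u|\leq4r^3$ until
$k'$. In that region $|F^{\rm w}|\leq\ell^3$. So each model step can be coupled to
the free step except with probability $C\ell^3/\nu$. There are at most $1/\nu$ steps,
and when the chains agree the displacements telescope. Thus
\[
 \Delta(\xi,\xi')+\phi_{k+1}(y')
 =\E^{\rm free}_{y'}\bigl[\Delta(\xi,\xi_{k'})+\phi_{k'}(\Pi y_{k'})\bigr]+O(\ell).
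\]
Integrate against the Gaussian law of $y'(f)$, and differentiate its density twice
at $f=0$. The error term and the excluded values of $y'$ contribute $O(\ell/\nu^2)$.

In the main term $y_{k'}$ is Gaussian, and its covariance satisfies
\eqref{eq:freecov}. Its mean is affine in $f$, with derivative
$(-\mu_k\eta_k,O(e^{-ct}))$. Differentiating the density shows that the term with
$\phi_{k'}$ contributes at most $C\eta_k^2r^{5/2}/(\eps t)=C\eta_k^2r^{1/4}$. The
term with $\Delta$ contributes
\[
 \mu_k^2\eta_k^2\,\E\bigl[\nabla^2\Delta(\xi,\cdot)(\xi_{k'})\bigr]
 =\mu_k^2\eta_k^2\bigl(\nabla^2s(\xi)+O(r/R^2)\bigr).
\]
This proves \eqref{eq:hessian}.
\end{proof}

The scheme sees the ripples as extra noise in the direction $\mathbf k_i$. That
direction was chosen so that, by \eqref{eq:tube},
\begin{equation}\label{eq:concave}
 \nabla^2s[\mathbf k_i,\mathbf k_i]=-2R|\Gamma''|^2+O(r/R^2)\leq-c/R
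\end{equation}
near the support of $\zeta_i$. The extra noise should therefore decrease $s$. We now
prove this for the actual chain, on the set
\[
 \cG=\{\rho(\xi)\leq\tfrac52r,\ 0\leq s(\xi)\leq L,\ |u|\leq r^3\}.
\]

\begin{proposition}[One-way transport]\label{prop:coil}
Let $\beta=\ell^{11}$ and $h^{10}\leq a\leq h/2$. Suppose that $y_0\in\cG$,
$H(y_0)\leq a/2$, and $2\leq z\leq L-s(\xi_0)$. With probability at least
$1-e^{-\beta(z-1)}-e^{-ca/\eps}$, the chain reaches $\{-r\leq s<0\}$ within
$\ell^{-28}$ steps, and up to and including that time
\[
 \rho\leq\tfrac52r,\qquad s\leq s(\xi_0)+z,\qquad H\leq a .
\]
\end{proposition}
\begin{proof}
Let $f_k(y)=\int_0^1\nabla W_\Gamma(Y_k(t))\,\dd t$ be the force of the ripples. By
(G1) and (G2), the actual force on $\cG$ is $F^{\rm w}+f_k+O(\ell^{14})$. The error
comes from later generations. Define
\[
 G_k(y)=\one_{\{|u|\leq2r^3\}}\bigl[\cR_k(y,f_k(y))-\cR_k(y,0)\bigr],
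\]
with $G_k=0$ wherever $f_k=0$. Differentiating the Gaussian density gives
$|\nabla_f^i\cR_k|\leq C\nu^{-i}$. The same bound holds for derivatives of total
order $i$ in $(\xi,f)$ on $1.05r\leq\rho(\xi)\leq1.95r$, where the wall is smooth.

Call $y\in\cG$ \emph{active} if $\rho/r\in[1.3,1.7]$ and
$\operatorname{dist}(s/r,\Z)\geq2\iota$. Put $\varsigma=\ell^8$ for a point force
and $\varsigma=\ell^{10}$ for an averaged force.

\smallskip\noindent\emph{Step 1: the mean effect of the ripples.}
We claim that, for $y_k\in\cG$,
\begin{equation}\label{eq:ripple}
 \E[G_{k+1}(y_{k+1})\mid y_k]\leq-c\varsigma\nu^2\one_{\{y_k\text{ active}\}}
 +C\varsigma\nu^4 .
\end{equation}
Drop the index $k+1$. Since $|f|\leq C\ell^4$, on $\{|u|\leq2r^3\}$ we have
\[
 G=\nabla_f\cR(y,0)\cdot f+\tfrac12\nabla_f^2\cR(y,0)[f,f]+O(\ell^{12}\nu^{-3}).
\]
In the expectation of the linear term, fix $u$ and $t$ and integrate by parts seven
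times in $\xi$, in the direction $\mathbf k_i$. Each time we gain a factor
$C\ell/\nu$. The supports of the $\zeta_i$ are disjoint, so the total is
$O(\ell^{11}\nu^{-8})=O(\varsigma\nu^4)$.

These supports are at distance at least $cr$ from one another. So in the quadratic
term only one fixed index $i$ contributes, up to a negligible error. Write
$f=\ell^4J\mathbf k_i+\ell^5J'$, where
\[
 J=\int_0^1\zeta_i(Y)\cos\frac{\mathbf k_i\cdot Y}\ell\,\dd t,\qquad
 J'=\int_0^1\nabla\zeta_i(Y)\sin\frac{\mathbf k_i\cdot Y}\ell\,\dd t .
\]
By \eqref{eq:hessian}, \eqref{eq:concave} and Young's inequality, the quadratic term
is at most
\begin{equation}\label{eq:quadratic}
 \eta^2R^{-1}\bigl(-c\ell^8J^2+C\ell^{10}|J'|^2\bigr).
\end{equation}
If $y_k$ is active, then $|u|\leq2r^3$ and $\zeta_i=1$ on $Y([0,1])$, except with
negligible probability. We also use that $\E\cos(Q/\ell)$ is negligible for any
Gaussian variable $Q$ of variance at least $\nu^3$.

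For a point force, $|J'|\leq C/r$, and $\E J^2\geq1/3$ when $y_k$ is active.

For an averaged force, put $Q=\mathbf k_i\cdot\mathbf nu$. By (N1) and (N2), it is
Gaussian with variance at least $\nu^3$. Integration by parts in $t$ gives
$|J'|\leq(C/r)\min\{1,\ell/|Q|\}$ when $|u|\leq2r^3$. So the mean of $|J'|^2$ over
that event is at most $\ell\nu^{-2}$. Where $\zeta_i=1$ on the segment and
$|Q|\leq1$,
\[
 J^2\geq\ell^2\Bigl(\sin\frac{\mathbf k_i\cdot Y(1)}\ell
                  -\sin\frac{\mathbf k_i\cdot Y(0)}\ell\Bigr)^2 .
\]
The square equals $1$ plus a combination of cosines with negligible means. Hence
$\E J^2\geq\ell^2/2$ when $y_k$ is active. In both cases \eqref{eq:quadratic} gives
\eqref{eq:ripple}.

\smallskip\noindent\emph{Step 2: a drift at every state.}
Choose a smooth even $\Upsilon_2$ equal to $-t^2$ on $[0,1.3]$ and to $-e^{-dt^2}$ on
$[1.7,3]$. For some $c_4,C_4>0$, we have $\mathsf L\Upsilon_2\leq-2c_4$ on these two
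intervals and $\mathsf L\Upsilon_2\leq C_4$ between them. If $\iota$ is small, there
is a smooth $1$-periodic $\Upsilon_3$ with $\Upsilon_3''\leq c_4$ everywhere and
$\Upsilon_3''\leq-C_4-c_4$ within $2\iota$ of $\Z$. This fixes $\iota=\iota(d)$.

Let $\Lambda_2=r^2[\Upsilon_2(\rho/r)+\Upsilon_3(s/r)]$ on $\{\rho\leq3r\}$, cut off
smoothly before $\rho=4r$. At the states of $\cG$ that are not active,
$\operatorname{tr}\nabla^2\Lambda_2\leq-c_4/2$. For $\rho\geq1.7r$,
\eqref{eq:wallforce} gives $\nabla\Lambda_2\cdot F^{\rm w}\geq cr|F^{\rm w}|$. All
other forces are $O(\ell^3)$. By \eqref{eq:taylor}, the mean increment of
$\Lambda_2$ on $\cG$ is at most $\eps\eta_k(-c+C\one_{\{y_k\text{ active}\}})$. Set
\[
 \mathcal N_k=\sum_{i<k}\Delta(\xi_i,\xi_{i+1})+\phi_k(\Pi y_k)+G_k(y_k)
 +\varsigma\nu^2\Lambda_2(\xi_k).
\]
For $y_k\in\cG$, Lemma~\ref{lem:corrector} gives
\[
 \E[\Delta(\xi_k,\xi_{k+1})+\phi_{k+1}(\Pi y_{k+1})\mid y_k]
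 =\phi_k(y_k)+G_k(y_k)+O(\ell^{14}/\nu).
\]
Together with \eqref{eq:ripple} and $\eps\eta_k\geq\nu$, this yields
\[
 \E[\mathcal N_{k+1}-\mathcal N_k\mid y_k]\leq-c\varsigma\nu^3\leq-\beta .
\]
The increments of $\mathcal N$ are at most $Cr$ in modulus. So on $\cG$,
\begin{equation}\label{eq:supermartingale}
 \E[e^{\beta(\mathcal N_{k+1}-\mathcal N_k)}\mid y_k]\leq1-\beta^2/2 .
\end{equation}

\smallskip\noindent\emph{Step 3: the exit.}
Stop the chain when it leaves $\cG$, or when $\xi$ moves by more than $r/10$ in one
step. As long as there has been no such long step, $\mathcal N_k-\mathcal N_0$
differs from $s(\xi_k)-s(\xi_0)$ by at most one. We exclude four events.

First, by \eqref{eq:supermartingale}, $\mathcal N_k-\mathcal N_0$ reaches $z-1$ with
probability at most $e^{-\beta(z-1)}$. Second, the chain is still running after
$n=\ell^{-28}$ steps with probability at most
$e^{\beta(L+1)}(1-\beta^2/2)^n\leq e^{-1/\eps}$. Third, a long step occurs among the
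first $n$ with probability at most $Cne^{-cr^2/\eps}$. Fourth, calm states of $\cG$
have $H\leq Ch^{13}\leq a/2$ by Lemma~\ref{lem:tilt}(b). So by \eqref{eq:rise}, $H$
exceeds $a$ within $n$ steps with probability at most $Cne^{-\alpha a/(2\eps)}$.

Outside these events, the exit state has $H\leq h/2$, and hence $\rho<\frac52r$ and
$|u|<r^3$. It also has $s\leq s(\xi_0)+z\leq L$. The exit is therefore through
$s=0$.
\end{proof}

\subsection{Descent of the tilted potential}

Away from calm states, Lemma~\ref{lem:lyapunov} pushes $\hH$ down. On the ramps,
Proposition~\ref{prop:coil} does the same. At all other calm states $\hH$ is close
to $h\Z$. The next proposition combines these three facts.

\begin{proposition}[Descent]\label{prop:descent}
There is $\alpha_1\in(0,\alpha)$, independent of $r_0$ and $j$, with the following
property. Let $a=\hH(y_0)\geq h$, and let $\ft$ be the first index at which $\hH$
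leaves $\mathcal J=(a-h/4,a+h/4)$. Then
\[
 \E\ft\leq e^{h^2/\eps},\qquad
 \E e^{\alpha_1(\hH(y_\ft)-a)/\eps}\leq\tfrac12 .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: the exit time.}
Start from any state with $\hH\in\mathcal J$. We make the following moves, and stop
as soon as $\hH$ leaves $\mathcal J$.

(1) Wait for a calm state. Until then $\exp(\alpha\hH(y_k)/\eps+\tau_k)$ is a
supermartingale. So with probability at least $1/2$, the wait has duration at most
$1/\eps$ and $\hH$ rises by at most $h^9$.

(2) Suppose this calm state is within $h^{13}$ of a plateau with value $p$. Apply
Lemma~\ref{lem:steer}, with $w=Cr_0^3h^4$, to the segment to the plateau followed by
the path of Lemma~\ref{lem:tilt}(d). With probability at least $e^{-Ch^4/\eps}$ the
chain arrives at
\[
 \hH\leq p-h^8/3+C\sqrt\eps+Cr_0^6h^8\leq p-h^8/4 .
\]
Repeat move (1). The new calm state has $p-3h/5<\hH\leq p-h^8/5$, so it is not within
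$h^{13}$ of a plateau. In every case we are now at a calm state within $h^{13}$ of a
floor point.

(3) If that point is on a ramp and has $1\leq s\leq L-3$, apply
Proposition~\ref{prop:coil} with energy bound $h^{10}$ and $z=2$. With probability
at least $\beta/3$ the chain reaches the initial end of the ramp.

(4) Now $H\leq h^{10}$ and $\hH=ih+O(h^{10})$ for an integer $i$. Since
$\hH\in\mathcal J$, we have $i\geq1$. A short segment on which $U_j\leq h^{10}$ joins
$\xi$ to the floor. On it $|\nabla U_j|\leq h^5$, because $U_j\geq0$ has a small
Hessian. By Lemma~\ref{lem:tilt}(c), the segment extends along the floor to a path of
length at most $2/h$ that ends at the point $\Gamma(L-3)$ of coil $i-1$. Apply
Lemma~\ref{lem:steer} with $w=Ch^5$, and then Proposition~\ref{prop:coil} with energy
bound $h^8$ and $z=2$. With probability at least $e^{-Ch^4/\eps}$ the chain reaches
$\hH\leq(i-1)h+h^8$, so it has left $\mathcal J$.

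Altogether the chain exits within $7\ell^{-28}$ steps with probability at least
$e^{-h^3/\eps}$. Repeating the attempt gives $\E\ft\leq e^{h^2/\eps}$.

\smallskip\noindent\emph{Step 2: upward exits are rare.}
Choose $[a',a'+h/10]\subset[a,a+h/4)$ at distance at least $h/80$ from $h\Z$.
Consider a calm state with $a'<\hH\leq a'+h/1000$. By Lemma~\ref{lem:tilt}(b)--(d),
it lies in the set $\cG$ of some coil, with $cL\leq s\leq(1-c)L$ and
$H\leq Ch^{13}$. Apply Proposition~\ref{prop:coil} with energy bound $h/1000$ and
$z=c'L$. Here $c'\leq c$ is so small that $\sigma$ varies by at most $1/1000$ on
intervals of length $c'$. Note that $\beta(z-1)\geq1/\eps$. By \eqref{eq:ramp},
except with probability $e^{-ch/\eps}$,
\begin{equation}\label{eq:return}
 \hH\text{ falls below }a'\text{ before it exceeds }a'+3h/1000 .
\end{equation}

Call an index $k$ \emph{bad} in either of two cases. The first is that the event in
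\eqref{eq:rise} occurs for $\hH$, starting at $k$, with rise $h/1000$. The second is
that $y_k$ is a calm state as above and \eqref{eq:return} fails from $k$ on. Given
the past, each index is bad with probability at most $e^{-ch/\eps}$.

Suppose the exit is upward and no $k<\ft$ is bad. Let $k_0<\ft$ be the last index
with $\hH\leq a'$. Up to and including the next calm time $k_1$, we have
$\hH\leq a'+h/1000$. So $k_1<\ft$, and $\hH(y_{k_1})>a'$. By \eqref{eq:return}, $\hH$
then falls below $a'$ before $\ft$, which contradicts the choice of $k_0$. Hence
\[
 \PP(\text{upward exit})\leq e^{-ch/\eps}\,\E\ft\leq e^{-ch/(2\eps)}.
\]

\smallskip\noindent\emph{Step 3: the overshoot.}
Summing \eqref{eq:lyapunov} over $k<\ft$ gives
\[
 \E e^{\alpha(\hH(y_\ft)-a)/\eps}\leq Ce^{\alpha h/(4\eps)}\E\ft\leq e^{\alpha h/\eps}.
\]
By H\"older's inequality, upward exits contribute at most
$\exp\{[\alpha_1-(1-\alpha_1/\alpha)c/2]h/\eps\}$ to the expectation in the
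statement. This tends to zero for a small constant $\alpha_1$. Downward exits
contribute at most $e^{-\alpha_1h/(4\eps)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:admissible} shows that $U$ is admissible. It remains to prove
\eqref{eq:main}.

\smallskip\noindent\emph{Step 1: a barrier of fixed height.}
Apply Proposition~\ref{prop:descent} repeatedly, with exit times
$\ft_1<\ft_2<\cdots$, until $\hH(y_{\ft_n})<h$. Up to then
$2^n\exp(\alpha_1\hH(y_{\ft_n})/\eps)$ is a supermartingale. Before the next exit,
$\hH$ rises by less than $h/4$. So from a state with $\hH=a\geq h$,
\begin{equation}\label{eq:barrier}
 \PP\bigl(\hH\text{ reaches }h_0\text{ before it falls below }h\bigr)
 \leq e^{-\alpha_1(h_0-a-h/4)/\eps}.
\end{equation}
If $a\leq1$, more than $n$ rounds are needed with probability at most
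$2^{-n}e^{1/\eps}$. So $\hH$ falls below $h$ after at most $e^{2h^2/\eps}$ steps in
expectation.

Now start with $\hH<h$, and split a passage to $h_0$ at its last visit to
$\{\hH<h\}$. Use \eqref{eq:lyapunov} and Jensen's inequality for the step after that
visit, and \eqref{eq:barrier} afterwards. This gives
\begin{equation}\label{eq:trap}
 \PP\bigl(\hH\text{ reaches }h_0\text{ within }n\text{ steps}\bigr)
 \leq Cn\,e^{-\alpha_1(h_0-2h)/\eps}.
\end{equation}

If $\hH(y)<h_0$, then the first coordinate of $\xi$ is less than $2$, and
$|u|\leq C\sqrt{h_0}$. The segment $Y([0,1])$ then misses the support of
$\chi(\cdot-x_\star)$. So the chains driven by $U$ and $U^\circ$ agree until $\hH$
reaches $h_0$. From now on the chain is driven by $U$.

\smallskip\noindent\emph{Step 2: leaving the global well.}
Let $\mathcal D=\{|\xi-x_\star|\leq2,\ |u|\leq h_0^2\}$, which is contained in
$\{\hH\geq h_0\}$. From a state of $\mathcal D$, apply Lemma~\ref{lem:steer} with
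$w=Ch_0^2$ along the segment to $3e_1$. This succeeds with probability at least
$e^{-Ch_0^2/\eps}$. The potential is constant on the unit ball around $3e_1$. So
after a further duration $\eps^{-1/2}$, we have $|\xi-3e_1|\leq1/2$ and
$|u|\leq C\sqrt\eps$ with probability at least $1/2$.

Next perform move (4) from the proof of Proposition~\ref{prop:descent}, with
$ih=h_0$. Its path leads away from the global well, so the move is valid for $U$. It
ends with $\hH\leq h_0-h+h^8$. By Step~1, with probability at least $1/2$ the chain
then reaches $\{\hH<h\}$ within $4e^{2h^2/\eps}$ steps, without $\hH$ reaching $h_0$.

Thus, from any state of $\mathcal D$, the chain reaches $\{\hH<h\}$ within
$e^{3h^2/\eps}$ steps with probability at least $e^{-Ch_0^2/\eps}$. From any initial
state, the expected number of visits to $\mathcal D$ before reaching $\{\hH<h\}$ is
therefore at most $2e^{(3h^2+Ch_0^2)/\eps}$.

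Put $n=\lceil e^{\alpha_1h_0/(2\eps)}\rceil$, and take $r_0$ so small that
$Ch_0\leq\alpha_1/8$. With \eqref{eq:trap} we obtain, for every initial state and
large $j$,
\begin{equation}\label{eq:block}
 \frac1n\sum_{k<n}\PP(y_k\in\mathcal D)
 \leq\frac2n\,e^{(3h^2+Ch_0^2)/\eps}+Cn\,e^{-\alpha_1(h_0-2h)/\eps}
 \leq e^{-\alpha_1h_0/(4\eps)}.
\end{equation}

\smallskip\noindent\emph{Step 3: the annealed scheme.}
Now let Assumption~\ref{ass:steps} hold, and take $T=T_j=\exp(E/\bar\eps_j)$. For
large $j$, \eqref{eq:window} holds whenever $T\leq\tau_k\leq3T$. Continue the
coefficients beyond this range by repeating the last ones. This does not change the
law inside the range, and it makes the preceding estimates applicable.

Since $E\geq1$, we have $n\leq T$. So the indices with $T\leq\tau_k<2T$ are covered
by at most $1+T/(n\eps^{q+1})$ blocks of $n$ steps, all inside the range. By
\eqref{eq:block},
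\begin{equation}\label{eq:windowbound}
 \frac1T\sum_{T\leq\tau_k<2T}\eta_k\PP(y_k\in\mathcal D)
 \leq2\eps^{-q-1}e^{-\alpha_1h_0/(4\eps)}\longrightarrow0
 \qquad(j\to\infty).
\end{equation}

It remains to pass from $y_k$ to $X_k$. Apply Jensen's inequality to the last
assertion of Lemma~\ref{lem:lyapunov}, and sum from $k=0$. This gives
\[
 \sum_{\tau_k<2T}\eta_k\E|u_k|^2
 \leq C\,\E\bigl[U(\xi_0)+|u_0|^2\bigr]+C\sum_{\tau_k<2T}\eta_k\eps_k=o(T).
\]
By Lemma~\ref{lem:admissible}, $U(X_k)\leq\delta$ implies $|X_k-x_\star|<1$. So (N3)
and Chebyshev's inequality give
\[
 \PP\bigl(U(X_k)\leq\delta\bigr)
 \leq\PP(y_k\in\mathcal D)+Ch_0^{-4}\bigl(\E|u_k|^2+\eps_k\bigr).
\]
Together with \eqref{eq:windowbound}, this proves \eqref{eq:main} along the sequence
$T_j$. The weights $\eta_k/T$ in \eqref{eq:main} have sum tending to one, so
$\limsup_k\PP(U(X_k)>\delta)=1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

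Under the hypotheses of \cite{WZ}, the polynomial step decay cannot be weakened to
$\eta_k\to0$, nor to a power of the temperature with a dimension-free exponent. In
dimension $d\geq3\cdot10^7q$, a single $C^4$ potential makes all small
deterministic steps that stay above $(\log\tau_k)^{-q}$ fail for every $E\geq1$.
Integrating the force exactly along the predicted segment does not help. Our result
does not decide whether a larger, dimension-dependent power of the logarithm is
sufficient, nor whether the threshold $a>\vartheta/2$ is optimal. It also leaves
open the smallest dimension in which vanishing steps can fail.

\appendix

\section{Overdamped and Underdamped Schemes}\label{sec:appendix}

The Euler scheme is $X_{k+1}=X_k-\eta_k\nabla U(X_k)+\sqrt{2\eps_k\eta_k}\,G_k$, with
standard Gaussian $G_k$. For a friction $\gamma_{\rm u}>0$, consider
\begin{equation}\label{eq:kinetic}
 \dd X=V\dd t,\qquad
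 \dd V=(-F-\gamma_{\rm u}V)\dd t+\sqrt{2\gamma_{\rm u}\eps_k}\,\dd B .
\end{equation}
The frozen-force scheme solves \eqref{eq:kinetic} for time $\eta_k$ with
$F=\nabla U(X_k)$. The UBU scheme solves it for time $\eta_k/2$ with $F=0$, subtracts
$\eta_k\nabla U$ at the current position from the velocity, and then repeats the
first substep with fresh noise.

\begin{proposition}[The other integrators]\label{prop:others}
Let the temperature be non-increasing. There are $\eta_*>0$ and $C_0$, depending only
on $\gamma_{\rm u}$, such that the Euler and frozen-force schemes have normal form
whenever $\sup_k\eta_k\leq\eta_*$. The same is true of UBU if the steps are also
non-increasing. Taking the larger $C_0$ and the smaller $\eta_*$ from here and from
Lemma~\ref{lem:normal}, Theorem~\ref{thm:main} gives one potential for all five
schemes.
\end{proposition}
\begin{proof}
For the Euler scheme take $\xi=X$ and $\mathbf b_k=\mathbf m_k=\mathbf n_k=0$. Add an
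independent auxiliary sequence $u_{k+1}=(1-\eta_k)u_k+\sqrt{\eps_k\eta_k}\,G_k'$ with
$u_0=0$.

For the kinetic schemes use $\xi=X+V/\gamma_{\rm u}$ and $u=V$. Along
\eqref{eq:kinetic},
\[
 \dd\xi=-\gamma_{\rm u}^{-1}F\dd t+\sqrt{2\eps_k/\gamma_{\rm u}}\,\dd B .
\]
Over a short time $t$, the scalar covariance of $(X,V)$ has trace of order $\eps_kt$
and determinant of order $\eps_k^2t^4$. Its eigenvalues therefore lie between
$c\eps_kt^3$ and $C\eps_kt$. This gives (N1)--(N3) for the frozen-force scheme, with
$\mu_k=1/\gamma_{\rm u}$ and $A_k=e^{-\gamma_{\rm u}\eta_k}$.

For UBU, let $(\xi_k,u_k)$ be these variables just before the force update in step
$k$. Then \eqref{eq:normal} holds with a point force, $\mu_k=1/\gamma_{\rm u}$, and
$A_k=\mathbf b_k=e^{-\gamma_{\rm u}(\eta_k+\eta_{k+1})/2}$. The noise comes from two
half steps. The first gives the lower bounds in (N2). The upper bound holds because
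$\eps_{k+1}\eta_{k+1}\leq\eps_k\eta_k$. Finally, inverting the half step that
precedes the force update writes $X_k-\xi_k$ as a bounded multiple of $u_k$ plus a
Gaussian vector of variance $O(\eps_k)$. This gives (N3).
\end{proof}

\end{document}
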